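# Squared-Logarithmic Global Convergence for s-Rectangular Robust MDPs: State-Independent Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policy gradient methods access a robust MDP by evaluating policies against a worst-case model. We ask how many exact evaluations are needed under s-rectangular uncertainty, uniformly in the number of states. Let $A$ be the number of actions, $H=1/(1-\gamma)$ and $N=H\log(H/\epsilon)$. For non-robust MDPs, $O(N)$ evaluations suffice.

We give a deterministic cutting-plane method that finds an $\epsilon$-optimal policy with $O(A\log(AH)N^2)$ evaluations for every compact s-rectangular set. It needs no differentiability and no mismatch coefficient.

The square is necessary. For $\gamma\ge\frac12$, small $\epsilon$ and $A\ge10^5\log N$, every randomized method needs $\Omega(N^2)$ evaluations. For $\gamma\ge\frac12$, $A\ge7$ and $\epsilon$ polynomially small in $AH$, every deterministic method needs $\Omega(AH\log^2(H/\epsilon)/\log(AN))$. In particular, no deterministic method in this model converges linearly with constants depending only on $A$ and $\gamma$.

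## 1 Introduction

A robust Markov decision process (MDP) judges a policy by its return under the least favorable model in an uncertainty set [7, 14]. General sets make the problem intractable. The standard tractable class consists of the s-rectangular sets, whose uncertainty is independent across states but may be coupled across actions [18].

Policy gradient (PG) methods need little access to the uncertainty set. A critic evaluates the current policy against a worst-case model, and the update uses only the result. For non-robust and (s,a)-rectangular MDPs, this access gives linear convergence at a rate independent of the number of states $S$ [7, 8].

The paper [1] asks whether s-rectangular problems can be solved as fast as non-robust ones. It obtains $O(SA\epsilon^{-1})$ iterations when the robust return is smooth. Without smoothness, it treats one dimension, where the sign of the derivative brackets the optimum, and leaves the extension to higher dimensions open.

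We determine the best dependence on $\epsilon$ that this access allows uniformly in $S$, up to a $\log\log(1/\epsilon)$ factor for deterministic methods. Our contributions are as follows.

- We extend bracketing to all states and actions at once. The resulting method needs $O(A\log(AH)N^2)$ exact evaluations for every compact s-rectangular set (Theorem 1).
- We prove that $\Omega(N^2)$ evaluations are necessary for $\gamma\ge\frac12$, small $\epsilon$ and $A\ge10^5\log N$. This holds for randomized methods, even if each evaluation reveals all worst-case models (Theorem 2).
- We prove that the factor $A$ must multiply $\log^2(1/\epsilon)$, up to a logarithm of $AN$. This holds for deterministic methods with $\gamma\ge\frac12$, $A\ge7$ and high accuracy (Theorem 3).

### Related Work

Table 1: Iterations needed for an $\epsilon$-optimal policy. Earlier polynomial rates omit horizon and mismatch factors. The lower bounds hold under the conditions listed above.

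| MDPs | Complexity | Remark |
|---|---|---|
| Non-robust and (s,a)-rectangular | $O(N)$ | [7, 8] |
| s-rectangular, smooth return | $O(SA\epsilon^{-1})$ | [1] |
| s-rectangular | $O(S^4A^2\epsilon^{-4})$ | [16]; see [9] |
| s-rectangular | $\tilde O(\epsilon^{-3})$ | [4], dependence on $\epsilon$ only |
| s-rectangular | $O(A\log(AH)N^2)$ | Theorem 1 |
| s-rectangular | $\Omega(N^2)$ | Theorem 2, randomized |
| s-rectangular | $\Omega(AN^2/(H\log(AN)))$ | Theorem 3, deterministic |

**Non-robust and (s,a)-rectangular MDPs.** Policy iteration contracts at rate $\gamma$ in both cases [7]. Policy mirror descent with growing steps also converges linearly [19, 8, 11].

**s-rectangular MDPs.** Kitamura et al. [9] show that the gradient domination argument of [16] fails for general uncertainty sets, and they list the s-rectangular case as open. Our proof does not use gradient domination. Wang et al. [17] state a linear rate for mirror descent on s-rectangular sets. By Theorem 3, the constants in any such rate must depend on more than $A$ and $\gamma$.

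**Dynamic programming.** Robust value iteration and partial policy iteration converge linearly [18, 6]. They solve a max-min problem in every state, which requires more than policy evaluation. Our lower bounds separate these two kinds of access.

**Techniques.** We use centroid cuts [10, 13], policy switching [3], and the determinant-doubling step of barycentric spanners [2]. Shallow cuts and resisting oracles with orthogonal faces go back to Nemirovski and Yudin [12]. To our knowledge, the retraction lemma and the hidden-cliff constructions are new.

## 2 Preliminaries

**Notation:** The simplex over actions is $\Delta$, and $x(J)=\sum_{a\in J}x_a$. Vector inequalities are componentwise, and adding a scalar to a vector adds it to every entry. Logarithms are natural. Throughout, $A\ge2$ and
$$H=\frac1{1-\gamma},\qquad \Lambda=\log\frac H\epsilon,\qquad N=H\Lambda .$$

### 2.1 Robust Markov Decision Processes

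There are $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. The policy set is $\Pi=\Delta^S$.

**Assumption 1.** *The uncertainty set is $\mathcal U=\times_s\,\mathcal U_s$, where $\mathcal U_s$ is a compact set of pairs $(P(\cdot|s,\cdot),R(s,\cdot))$ with rewards in $[0,1]$.*

For $x\in\Delta$, define
$$T^xv(s)=\min_{(P,R)\in\mathcal U_s}\sum_a x_a\Big(R(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\Big),$$
and let $T^\pi v(s)=T^{\pi_s}v(s)$. This expression is concave in $x$ and monotone in $v$, and $T^x(v+c)=T^xv+\gamma c$ for scalars $c$.

The robust value $v^\pi\in[0,H]^S$ is the fixed point of $T^\pi$, and the robust return is $\rho^\pi=\langle\mu,v^\pi\rangle$. The optimal value satisfies $v^*(s)=\max_xT^xv^*(s)$. It is attained by a policy $\pi^*$, whose return we denote by $\rho^*$ [18]. Monotonicity gives
$$T^\pi w\ge w\quad\Longrightarrow\quad v^\pi\ge T^\pi w\ge w. \tag{1}$$

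### 2.2 Robust Gradient Oracle

A model $(P,R)\in\mathcal U$ is *worst for $\pi$* if it attains the minimum in $T^\pi v^\pi$ at every state. When $\mu>0$, these are exactly the models that minimize the return of $\pi$.

Given $\pi$, the **oracle** returns $Q^\pi=R+\gamma Pv^\pi$ for an arbitrary worst model. Then $v^\pi(s)=\langle\pi_s,Q^\pi(s,\cdot)\rangle$, and
$$T^xv^\pi(s)\le v^\pi(s)+\langle x-\pi_s,Q^\pi(s,\cdot)\rangle\qquad\forall x\in\Delta. \tag{2}$$
This is the one-step form of the robust performance difference lemma of [1].

The robust policy gradient is $d^\pi(s)Q^\pi(s,a)$, where $d^\pi$ is the occupation measure in the worst model. Our method uses $Q^\pi(s,\cdot)$ only up to a positive factor. So when $\mu>0$, it can also run on $v^\pi$ and this gradient.

The **strong oracle** returns the set of all worst models. It therefore determines every robust gradient at $\pi$. Our lower bounds hold for this oracle. In all results we count oracle calls and leave other computation unrestricted.

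## 3 Main

Large gradient steps, which give linear rates in the non-robust case, fail here. Take one state, two actions and the reward set $\{(r,1-r):r\in[0,1]\}$. Large projected steps alternate between the two deterministic policies, and both have value zero.

We instead use $Q^\pi(s,\cdot)$ to cut the simplex at $s$. The difficulty is that a poor choice at one state lowers the values of other states, and may reverse their gradients. The following procedure obtains a useful cut at every state simultaneously.

Call a pair $(b,w)\in\Pi\times\mathbb R^S$ *certified* if $w\le T^bw$. By (1), this implies $w\le v^b\le v^*$.

**Probe$(b,w,y,\delta)$.** Set $\pi=y$ and repeat:

1. Call the oracle at $\pi$, and let $D=\max_s(w(s)-v^\pi(s))$. If $D\le\delta$, stop.
2. *Reject* every state with $w(s)-v^\pi(s)>\gamma D$. At each such state, store $q_s=Q^\pi(s,\cdot)$ and reset $\pi_s$ to $b_s$.

On stopping, the states never rejected are *accepted* and store $q_s=Q^\pi(s,\cdot)$.

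**Lemma 1 (Retraction).** *Let $(b,w)$ be certified, $y\in\Pi$ and $0<\delta\le H$. Probe makes at most $2+H\log(H/\delta)$ calls. Let $\pi$ be its last policy. For every $x\in\Delta$:*

*(i) If $s$ is rejected, then $T^xw(s)<w(s)+\langle x-y_s,q_s\rangle$.*

*(ii) If $s$ is accepted, then $\pi_s=y_s$, $v^\pi(s)\ge w(s)-\delta$, and $T^xw(s)\le v^\pi(s)+\delta+\langle x-y_s,q_s\rangle$.*

*Proof.* Consider an iteration with $D>\delta$, and write $v=v^\pi$. Since $v\ge w-D$,
$$T^bv\ge T^bw-\gamma D\ge w-\gamma D. \tag{3}$$
Thus a state playing $b_s$ is never rejected, and a state being rejected plays $y_s$. At such a state, (2) gives
$$T^xw(s)\le T^xv(s)+\gamma D\le v(s)+\gamma D+\langle x-y_s,q_s\rangle .$$
Since $v(s)+\gamma D<w(s)$, this proves (i).

Let $\pi'$ be the next policy. At the states just rejected, (3) gives $T^{\pi'}v\ge w-\gamma D>v$. Elsewhere, $T^{\pi'}v=v\ge w-\gamma D$. By (1), $v^{\pi'}\ge w-\gamma D$. So $D$ contracts by $\gamma$ in each iteration. Initially $D\le H$, which gives the bound on the calls.

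At termination $w\le v^\pi+\delta$, and (ii) follows from (2). ∎

We analyze the cuts through the Bellman gaps
$$f_s(x)=v^*(s)-T^xv^*(s),\qquad B_s(E)=\{x\in\Delta:f_s(x)\le E\}.$$
Each $f_s$ is convex, takes values in $[0,H]$ and vanishes at $\pi_s^*$. Hence
$$\pi_s^*+\theta\,(B_s(E)-\pi_s^*)\subseteq B_s(\theta E),\qquad\theta\in[0,1]. \tag{4}$$

Identify $\Delta$ with the standard simplex in $\mathbb R^n$, where $n=A-1$. Each state keeps a polytope $K_s\subseteq\Delta$ and a nonsingular $n\times n$ matrix $U_s$. Call the data $(b,w,K,U)$ *$E$-valid* if:

- $(b,w)$ is certified and $v^*\le w+E$;
- $B_s(E)\subseteq K_s$ for every $s$;
- every column of $U_s$ is a difference of two points of $B_s(4HE)$.

For $E$-valid data, (4) and Proposition 1(b) in Appendix A give
$$\operatorname{vol}K_s\ge\operatorname{vol}B_s(E)\ge(8Hn)^{-n}|\det U_s|. \tag{5}$$

The next lemma keeps $K_s$ close to $B_s(E)$ in volume, which saves a factor $\log(1/\epsilon)$. Put $I=\lceil8n\log(128A^2H^2)\rceil$.

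**Lemma 2 (Localization).** *Let $E\le H$. Suppose the data are $E$-valid and $\operatorname{vol}K_s\le(8A)^n|\det U_s|$ for all $s$. At most $2I$ probes with tolerance $E$ produce $E$-valid data with*
$$\operatorname{vol}K_s\le(4A)^n|\det U_s|\qquad\forall s. \tag{6}$$

*Proof.* The pair $(b,w-2HE)$ is certified. To *test* a policy $y$, run Probe$(b,w-2HE,y,E)$. For $x\in B_s(E)$,
$$T^x(w-2HE)(s)\ge v^*(s)-2E-2\gamma HE\ge w(s)-2HE .$$
If $s$ is rejected, Lemma 1(i) therefore gives $\langle x-y_s,q_s\rangle>0$ on $B_s(E)$. If $s$ is accepted, then
$$T^{y_s}v^*(s)\ge v^\pi(s)\ge w(s)-2HE-E\ge v^*(s)-4HE,$$
so $y_s\in B_s(4HE)$.

Suppose $s$ violates (6), and let $c$ be the centroid of $K_s$. Comparing volumes shows that $(K_s-c)/A\not\subseteq U_s[-2,2]^n$. Choose $z\in K_s$ and $i$ such that $u=(z-c)/A$ satisfies $|(U_s^{-1}u)_i|>2$. Test $c$, and then test $c+u$. All violating states do this in the same two probes, while the other states play $b_s$.

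- If one of the two points, say $y_s$, is rejected, intersect $K_s$ with $\{x:\langle x-y_s,q_s\rangle\ge0\}$. By Proposition 1(a), this removes at least a fraction $e^{-2}$ of the volume.
- If both are accepted, replace column $i$ of $U_s$ by $u$. This more than doubles $|\det U_s|$.

In both cases the data remain $E$-valid, and $\log(\operatorname{vol}K_s/|\det U_s|)$ drops by at least $1/8$. This quantity starts at most at $n\log(8A)$. By (5), it never falls below $-n\log(8Hn)$. So there are at most $I$ steps. ∎

Once localized, a short run of centroid cuts gains almost as much as a step of value iteration.

**Lemma 3 (Sufficient Increase).** *Suppose the data are $E$-valid, with $E\le H$, and satisfy (6). Then $I$ probes with tolerance $\delta=E/(4H)$ produce a certified pair $(b^+,w^+)$ with $v^*\le w^++(1-\frac1{2H})E$.*

*Proof.* Start with $K_s'=K_s$ and repeat the following $I$ times. Let $y_s$ be the centroid of $K'_s$, run Probe$(b,w,y,\delta)$, and intersect $K_s'$ with $\{x:\langle x-y_s,q_s\rangle\ge0\}$.

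Each probe ends with a certified pair $(\pi,v^\pi)$. Let $w^+$ be the pointwise maximum of $w$ and these values. At each state, let $b^+$ follow the policy of a pair attaining the maximum. By monotonicity, $(b^+,w^+)$ is certified. By Lemma 1, every probe satisfies
$$T^xw(s)\le w^+(s)+\delta+\langle x-y_s,q_s\rangle\qquad\forall s,x. \tag{7}$$

Fix $s$. By (4), (5) and (6),
$$\operatorname{vol}B_s(\delta)\ge(128A^2H^2)^{-n}\operatorname{vol}K_s>(1-1/e)^I\operatorname{vol}K_s .$$
Suppose that $\langle x-y_s,q_s\rangle>0$ on $B_s(\delta)$ in every probe. Then each cut keeps $B_s(\delta)$ and, by Grünbaum's inequality, removes at least a fraction $1/e$ of the volume. This contradicts the last display.

So in some probe, some $x\in B_s(\delta)$ has $\langle x-y_s,q_s\rangle\le0$. By (7),
$$w^+(s)\ge T^xw(s)-\delta\ge v^*(s)-\gamma E-2\delta=v^*(s)-\Big(1-\frac1{2H}\Big)E .\qquad∎$$

**Theorem 1 (Global optimality).** *Under Assumption 1, for every $\epsilon\le\frac12$, a deterministic method finds a policy $b$ with $\|v^*-v^b\|_\infty\le\epsilon$ using $O(A\log(AH)N^2)$ oracle calls. The implied constant is absolute.*

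*Proof.* Start with any $b$, and with $w=0$, $E=H$, $K_s=\Delta$ and $U_s$ the identity. These data satisfy the hypotheses of Lemma 2.

While $E>\epsilon$, apply Lemma 2 and then Lemma 3. Replace $(b,w)$ by $(b^+,w^+)$, and multiply $E$ and every $U_s$ by $1-\frac1{2H}$. By (4), the data are valid for the new $E$. Since $1-\frac1{2H}\ge\frac12$, (6) restores the volume hypothesis of Lemma 2.

There are at most $\lceil2N\rceil$ repetitions, each with at most $3I$ probes. Each probe makes at most $2+H\log(4H^2/\epsilon)=O(N)$ calls. At the end, $v^b\ge w\ge v^*-\epsilon$. ∎

One factor $N$ comes from value iteration and the other from retraction. We show next that both are needed.

## 4 Lower Bounds

In this section $\gamma\ge\frac12$ and $\mu$ is uniform. We treat the output of a method as its last query.

### 4.1 Pooled Instances

There are two absorbing states, $\oplus$ with reward $1$ and $\ominus$ with reward $0$. The other states are *working* states, with reward $\frac12$, and there are at least two of them. The transition set of a working state $s$ is the convex hull of finitely many *options* of two kinds.

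- For every working state $s'$, a *pool option* sends all actions to $s'$.
- A *private option* is given by $\ell\in\mathbb R^A$ and $\eta\in\mathbb R_+^A$ with $|\ell_a|+\eta_a\le1$. Action $a$ stays at $s$ with probability $\eta_a$, moves to $\ominus$ with probability $(1-\eta_a+\ell_a)/2$, and otherwise moves to $\oplus$.

We describe a private option by its *loss*
$$\psi(x)=\frac{\gamma\langle\ell,x\rangle}{1-\gamma\langle\eta,x\rangle}.$$
Every affine function bounded by $\frac12$ in absolute value on $\Delta$ is such a loss, with $\eta=0$. Let $h_s$ be the maximum of the private losses at $s$, and put
$$M=M(\pi)=\max\{0,\max_sh_s(\pi_s)\},\qquad c^\pi(s)=\max\{h_s(\pi_s),\gamma M\}.$$

**Lemma 4 (Masking).** *At working states, $v^\pi=\frac H2(1-c^\pi)$. Moreover:*

*(i) Adding private options with $\psi(\pi_s)<c^\pi(s)$ changes neither $M(\pi)$ nor the strong oracle's answer at $\pi$. We call such options masked.*

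*(ii) If every $h_s$ is nonpositive somewhere on $\Delta$, then $\rho^*-\rho^\pi\ge HM(\pi)/8$.*

*Proof.* In the variable $c=1-2v/H$, we have $c(\oplus)=-1$ and $c(\ominus)=1$. At working states the Bellman equation reads $c(s)=\gamma\max_P(P^\pi c)(s)$.

Substitute $c^\pi$. The best pool option gives $\gamma M$. A private option gives
$$c^\pi(s)+(1-\gamma\langle\eta,\pi_s\rangle)\big(\psi(\pi_s)-c^\pi(s)\big).$$
So $c^\pi$ is the fixed point. Masked options are strictly suboptimal for the adversary, which proves (i).

Under the hypothesis of (ii), $v^*=H/2$ at working states. Each of them loses at least $\gamma MH/2$, and together they have $\mu$-mass at least $\frac12$. ∎

Thus a large loss at one state hides every loss that is smaller by more than a factor $\gamma$.

### 4.2 The Square Is Necessary

We build order $N$ groups of states that must be solved one after another. To solve a group, a method must enter a region containing hidden cliffs with order $N$ different slopes. Each query uncovers essentially one slope.

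**Theorem 2.** *There is an absolute $\epsilon_0>0$ with the following property. Let $\gamma\ge\frac12$, $\epsilon\le\epsilon_0$ and $A\ge10^5\log N$. For every randomized method making at most $N^2/300$ strong oracle calls, there is a pooled instance with at most $N^5$ states on which its output $\pi$ satisfies $\rho^*-\rho^\pi>\epsilon$ with probability at least $0.9$.*

*Proof.* By averaging, it suffices to treat a deterministic method on a random instance. Choosing $\epsilon_0$ small makes $\Lambda$ and $N$ large.

**The instance.** Put
$$m=\lceil10^5\log N\rceil,\qquad L=\lfloor N/16\rfloor,\qquad\lambda_k=\frac{\gamma^{2k}}m,\qquad E_p=\frac{\lambda_L\gamma^{2p}}8 .$$
There are $L$ groups, each with $2L^4$ working states. For group $p$, each of the first $m$ actions joins $J_p^+$ with probability $\frac1{16}$, joins $J_p^-$ with probability $\frac1{16}$, and otherwise joins neither. Each state receives a uniform *type* $(k,\sigma)\in\{1,\dots,L\}\times\{+,-\}$, where $k$ is its *level*. All these choices are independent.

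Write $J_p=J_p^+\cup J_p^-$ and $g_p(x)=1-x(J_p)$. A state of group $p$ and type $(k,\sigma)$ has these private options:

- *barriers* $\frac12(x_a-32/m)$, for $a\le m$;
- a *target* $E_p\,g_p(x)/(1-\gamma+\gamma g_p(x))$;
- a *cliff* $\lambda_k\,(x(J_p^\sigma)-\frac18)$.

The target is realized by $\eta=\mathbf 1_{J_p}$ and $\ell=(E_p/\gamma)(\mathbf 1-\mathbf 1_{J_p})$. It increases with $g_p$ and is at most $E_p$. If $|J_p^{-\sigma}|\ge m/32$, all the losses are nonpositive at the uniform distribution on $J_p^{-\sigma}$.

**A simulated run.** Pad the queries to $L^2$ rounds, divided into $L$ phases of $L$ rounds. Answer each query using only the options *exposed* so far. Pool options and barriers are always exposed. At the start of phase $p$, expose $J_p^\pm$ and the targets of group $p$. Exposing the type of a state exposes its cliff.

Let $\pi$ be the query in round $k$ of phase $p$. Call a state of group $p$ *fresh* if its type is unexposed. For each fresh $s$, let $\sigma_s$ maximize $\pi_s(J_p^\sigma)$, and put $u_s=\pi_s(J_p^{\sigma_s})-\frac18$. Before answering, take two steps.

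1. Expose fresh states in decreasing order of $u_s$ until a state $\bar s$ of type $(k,\sigma_{\bar s})$ appears, or none is left.
2. Expose all remaining states of level $k$ in group $p$.

At the start of the round, conditionally on the past, the fresh types are independent and uniform on $\{k,\dots,L\}\times\{+,-\}$. So each inspection in step 1 succeeds with probability at least $1/(2L)$.

**Bad events.** We exclude four events.

- Some $|J_p^\sigma|$ is less than $m/32$. By Hoeffding's inequality, this has probability at most $2Le^{-m/512}$.
- Some group has fewer than $L^3$ states of level $L$. By Chernoff's bound, this has probability at most $Le^{-L^3/4}$.
- Some search in step 1 makes $L^2$ unsuccessful inspections. This has probability at most $L^2e^{-L/2}$.
- For some $p$, before phase $p$, a state of group $p$ plays an $x$ with $\max_{a\le m}x_a\le64/m$ and $\max_\sigma x(J_p^\sigma)\ge\frac18$.

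In the last event, the simulated query is independent of $J_p^\pm$. We also have $\mathbf E\,x(J_p^\sigma)\le\frac1{16}$ and $\sum_{a\le m}x_a^2\le64/m$. Hoeffding's inequality and a union bound give probability at most $4L^7e^{-m/8192}$.

For large $N$, the four probabilities sum to less than $0.1$. Assume that none of the events occurs. Then every search succeeds, because the earlier searches of its phase expose at most $(L-1)L^2$ states of level $L$ and leave at least $L^2$ fresh states.

**The simulation is exact.** Consider round $k$ of phase $p$, with $M$ computed from the exposed options. If $u_{\bar s}\ge\frac18$, the cliff of $\bar s$ gives $M\ge\lambda_k/8\ge E_p$. Otherwise $g_p(\pi_{\bar s})>\frac12$, and its target gives $M\ge E_p/(2-\gamma)$. In both cases,
$$M>\gamma E_p. \tag{8}$$

Earlier groups are fully exposed. Every unexposed option is masked:

- A remaining fresh state has level above $k$ and $u_s\le u_{\bar s}$. Its cliff is at most $\lambda_{k+1}\max\{u_{\bar s},0\}\le\gamma^2M$.
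- A target of a later group is at most $\gamma^2E_p<\gamma M$.
- A cliff of a later group is negative unless $x_a>64/m$ for some $a\le m$. In that case a barrier exceeds $16/m$, while the cliff is below $1/m$.

By Lemma 4(i) and induction, the simulated run is the true run.

Finally, $\gamma\ge e^{-2/H}$, so (8) gives $M>\gamma^{4L+1}/(8m)\ge e^{-\Lambda/2}/(16m)$ in every round. Since $\log N\le2\Lambda$, we have $m=O(\Lambda)$. For large $\Lambda$, Lemma 4(ii) therefore gives
$$\rho^*-\rho^\pi\ge\frac{He^{-\Lambda/2}}{128m}>He^{-\Lambda}=\epsilon .\qquad∎$$

### 4.3 Dependence on the Number of Actions

If cliffs may point in any direction, a method must pay order $N$ calls for each new direction that it explores.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma\ge\frac12$, $A\ge7$ and $\epsilon\le(AH)^{-C_0}$. Every deterministic method making at most*
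$$c_0\,\frac{AH\log^2(H/\epsilon)}{\log(AN)}$$
*strong oracle calls outputs a policy with $\rho^*-\rho^\pi>\epsilon$ on some pooled instance with $O((AN)^3)$ states.*

*Proof.* See Appendix B. ∎

Let $\mathcal C(A,\gamma,\epsilon)$ be the least number of oracle calls with which a deterministic method can guarantee $\rho^*-\rho^\pi\le\epsilon$ under Assumption 1, for any number of states. The three theorems give the following.

**Corollary 1 (Optimal rate).** *For fixed $\gamma\ge\frac12$, and for $A\ge7$ and $\epsilon\le(AH)^{-C_0}$,*
$$\Omega\Big(\frac{A\log^2(1/\epsilon)}{\log(A\log(1/\epsilon))}\Big)\le\mathcal C(A,\gamma,\epsilon)\le O\big(A\log A\,\log^2(1/\epsilon)\big).$$
*For all $\gamma\ge\frac12$ and $\epsilon\le\epsilon_0$, with $A=\lceil10^5\log N\rceil$,*
$$\Omega(N^2)\le\mathcal C(A,\gamma,\epsilon)\le O(N^2\log^2N).$$

## 5 Discussion

Exact robust policy evaluations solve every s-rectangular robust MDP in a number of calls that is quadratic in $\log(1/\epsilon)$ and independent of $S$. Smoothness is unnecessary. However, no method in this model matches the non-robust bound $O(N)$ uniformly in $S$: coupling the uncertainty across actions forces order $N^2$ calls.

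Theorem 1 concerns a cutting-plane update and gives no new rate for plain projected gradient ascent. It assumes an exact critic and does not count the cost of computing centroids in dimension $A-1$. The hard instances have a number of states polynomial in $A$ and $N$, so they leave room for linear rates with constants depending on $S$.

Two questions remain open. When $A$ and $H$ are both large, our bounds differ by a factor $\min\{A,H\}$, up to logarithms. We have also proved Theorem 3 only for deterministic methods.

## A Convex Geometry: Helper Results

We use three classical facts about a convex body $K\subset\mathbb R^n$.

- **Grünbaum [5].** A half-space whose boundary contains the centroid holds at least a fraction $1/e$ of the volume.
- **Rogers–Shephard [15].** $\operatorname{vol}(K-K)\le\binom{2n}n\operatorname{vol}K\le4^n\operatorname{vol}K$.
- **Brunn.** If $K=-K$, the volume of parallel hyperplane sections is nonincreasing in their distance from the origin.

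**Proposition 1.** *Let $K\subset\mathbb R^n$ be a convex body with centroid $c$.*

*(a) Let $z\in K$. A half-space whose boundary contains $c+(z-c)/(n+1)$ holds at least a fraction $e^{-2}$ of the volume.*

*(b) If the columns of $U$ lie in $K-K$, then $\operatorname{vol}K\ge(2n)^{-n}|\det U|$.*

*(c) Let $K=-K$, $a=\max_{u\in K}\langle u,z\rangle$ and $\theta\in[0,1]$. The slab $\{u:|\langle u,z\rangle|\le\theta a\}$ holds at least a fraction $\theta$ of the volume.*

*Proof.* (a) Let $G$ be the parallel half-space through $c$. The set $\frac n{n+1}(K\cap G)+\frac z{n+1}$ lies in $K$ and in the given half-space. Apply Grünbaum's inequality and $(\frac n{n+1})^n\ge1/e$.

(b) The convex hull of the columns and their negatives lies in $K-K$ and has volume $2^n|\det U|/n!$. Apply the Rogers–Shephard inequality.

(c) Integrate the sections orthogonal to $z$ and apply Brunn's theorem. ∎

## B Proof of Theorem 3

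An adversary adds private options while answering the queries. We show that each added option is masked at all earlier queries. By Lemma 4(i), all answers are then correct for the final instance.

**Parameters.** Put $Z=\lceil AN\rceil$, $n=A-3$ and $r=\lfloor n/4\rfloor\ge n/7$. Define
$$\kappa=Z^{-7},\quad\delta=Z^{-9},\quad\tau=Z^{-31},\quad L=\Big\lfloor\frac\Lambda{250\log Z}\Big\rfloor,\quad I=\Big\lfloor\frac{HLn\log Z}{33}\Big\rfloor .$$
For large $C_0$ we have $L,I\ge1$ and $N\ge7$. There are $L$ phases of $I$ rounds, and
$$\Omega(AH\Lambda^2/\log Z)\le LI\le Z^2 .$$
Phase $p$ has its own group of $Z^2+1$ working states. It uses the scales $E_p=\tau^{L+3(p-1)}$ and $e_p=\tau^2E_p$.

Use the affine coordinates $(t,y,z)=(2Ax_a-1)_{a<A}\in\mathbb R\times\mathbb R\times\mathbb R^n$. Every point of $[-1,1]^{A-1}$ comes from some $x\in\Delta$. For $\omega$ in the grid $\mathcal G=\{0,Z^{-5},2Z^{-5},\dots,1\}$, let
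$$\phi_\omega(x)=y-2\omega t+\omega^2 .$$
On $\Delta$ we have $\|z\|_2\le Z$ and $|\phi_\omega|\le Z$.

Every working state starts with the *barriers* $-\phi_\omega/(2Z)$, for $\omega\in\mathcal G$. Hence every query satisfies
$$\phi_\omega(\pi_s)\ge-2ZM\qquad\forall s,\ \forall\omega\in\mathcal G. \tag{9}$$

**Starting phase $p$.** For fixed $x$, the map $\omega\mapsto\phi_\omega(x)$ has second differences $2Z^{-10}$ on $\mathcal G$. So at all but three grid points, it exceeds its minimum over $\mathcal G$ by at least $Z^{-10}$. The states of group $p$ have so far played at most $2Z^4$ points. We can therefore choose $\omega\in\mathcal G$ such that $\phi=\phi_\omega$ satisfies
$$\phi(\pi_s)\ge Z^{-10}-2ZM \tag{10}$$
at every earlier query and every state of group $p$.

The options added in this phase are:

- the *target* $E_p\phi/Z$;
- *faces* $F_j=e_p(\kappa-3j\delta-\langle\nu_j,z\rangle)$, for $0\le j\le r$, where the vectors $\nu_j$ are orthonormal and depend on the state;
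- *cliffs* $\chi_{k,u}=\tau^k(\langle u,z\rangle-\tau-Z^{11}\phi)$, for $1\le k\le L$ and $\|u\|_2\le1$.

All are affine and bounded by $\frac12$. Faces are at most $2Ze_p\le E_p$.

Give every state of the group the target and a face $F_0$, and call it *live*. A live state keeps a subspace $W_s$, initially $\{0\}$. For each $k$, it also keeps a symmetric convex body $V_{s,k}$ of possible cliff directions, initially the unit ball. Level $k$ is *open* at $s$ while $\operatorname{vol}V_{s,k}\ge Z^{-2n}$. The initial volume is at least $Z^{-n}$.

**A round.** Let $z_s$ be the $z$-coordinate of the query $\pi_s$. Put
$$o_s=\tau+Z^{11}\max\{\phi(\pi_s),0\},\qquad a_{s,k}=\max_{u\in V_{s,k}}\langle u,z_s\rangle .$$

1. Among live states and their open levels, choose $(s,k)$ maximizing $\tau^k((1-2/Z)a_{s,k}-o_s)$. Choose $u\in V_{s,k}$ with
$$\langle u,z_s\rangle\ge(1-2/Z)a_{s,k},\qquad\|u^\perp\|_2\ge Z^{-6}, \tag{11}$$
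where $u^\perp$ is the component orthogonal to the face normals of $s$. Add $\chi_{k,u}$ at $s$. This state is no longer live and receives no more options.
2. Call the round *quiet* if now $M\le4Ze_p$. In a quiet round, update each live state with $\operatorname{dist}(z_s,W_s)>\delta$ as follows. Enlarge $W_s$ to include $z_s$, and let $j=\dim W_s$. Add a face $F_j$ with $\nu_j$ orthogonal to $W_s$ and to the earlier normals. This preserves $M\le4Ze_p$.
3. Answer the query. With the resulting $M$, intersect each open $V_{s,k}$ of a live state with
$$\{u:|\langle u,z_s\rangle|\le o_s+\gamma^2M\tau^{-k}\}. \tag{12}$$

**The rounds are well defined.** We prove by induction that after each of the $I$ rounds, every live state has an open level and $\dim W_s<r$. Some state stays live, since each round removes only one. Step 2 is possible because $2r<n$.

For step 1, the state has at most $r$ face normals, so their orthogonal complement has dimension at least $n/2$. An open $V_{s,k}$ therefore contains some $u_0$ with $\|u_0^\perp\|_2\ge Z^{-5}$. Otherwise its volume would be at most $2^nZ^{-5n/2}<Z^{-2n}$. If $u_1$ attains $a_{s,k}$, then one of the two vectors $(1-1/Z)u_1\pm u_0/Z$ satisfies (11).

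Next we bound the volume lost in step 3. Put $\theta_k=M\tau^{-k}$. Step 1 ensures that $(1-2/Z)a_{s,k}\le o_s+\theta_k$ for all live states and open levels. By Proposition 1(c), $\log\operatorname{vol}V_{s,k}$ drops by at most
$$\frac4Z+\log\frac{o_s+\theta_k}{o_s+\gamma^2\theta_k}\le\frac4Z+\frac8H\min\Big\{1,\frac{\theta_k}\tau\Big\}.$$
There is no drop if $\theta_k\ge1/\tau$, since the slab then contains the unit ball. The $\theta_k$ are geometric with ratio $1/\tau$, so the remaining minima sum to at most $4$. The total drop at a state in one round is thus at most $4L/Z+32/H\le33/H$. Closing all its levels requires a total drop greater than $Ln\log Z\ge33I/H$. So some level $k$ stays open.

Suppose that $\dim W_s$ reaches $r$. In a quiet round, the target gives $\phi(\pi_s)\le4Z^2\tau^2$, so $o_s\le2\tau$. Also $M\tau^{-k}\le\tau$, because $E_p\le\tau^L$. By (12), every $u\in V_{s,k}$ satisfies $|\langle u,z\rangle|\le3\tau$ for each of the $r$ points $z$ added to $W_s$. Each of these points is farther than $\delta$ from the span of its predecessors. Hence
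$$\operatorname{vol}V_{s,k}\le2^n(6\tau/\delta)^r\le2^nZ^{-3n}<Z^{-2n}.$$
This contradicts openness and completes the induction.

**The loss stays large.** In a quiet round, take a live state and let $j=\dim W_s$ after step 2. Then $\operatorname{dist}(z_s,W_s)\le\delta$, and every present or future normal $\nu_i$ with $i\ge j$ is orthogonal to $W_s$. Therefore
$$F_j(\pi_s)\ge e_p(\kappa-3j\delta-\delta)\ge e_p\kappa/2,\qquad F_i(\pi_s)<F_j(\pi_s)\quad(i>j). \tag{13}$$
In the other rounds $M>4Ze_p$. So throughout phase $p$,
$$\gamma M\ge e_p\kappa/4>E_{p+1}. \tag{14}$$

**Added options were masked earlier.** There are four cases.

- Before its phase, a target or face is masked by (14).
- During its phase, a future face is masked by (13) in quiet rounds, and by $2Ze_p<\gamma M$ in the other rounds.
- Before its phase, a cliff is less than $2\tau Z^{12}M<\gamma M$, by (10).
- During its phase, a future cliff is at most $\gamma^2M+2\tau Z^{12}M$, by (9) and (12). This is less than $\gamma M$, since $\gamma(1-\gamma)\ge1/(2Z)$.

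**Every state can be solved.** Take $(t,y)=(\omega,\omega^2)$, with the $\omega$ of the state's group. The barriers are then nonpositive and the target is zero. Let $\bar z=\kappa\sum_j\nu_j$, summed over the state's faces. If the state has no cliff, take $z=\bar z$. If it has the cliff $\chi_{k,u}$, take
$$z=\bar z-\frac{\langle u,\bar z\rangle}{\|u^\perp\|_2^2}\,u^\perp .$$
By (11), $\|z\|_2\le\kappa\sqrt r\,(1+Z^6)\le1$, so this point comes from some $x\in\Delta$. It satisfies $\langle\nu_j,z\rangle=\kappa$ for every face and $\langle u,z\rangle=0$ for the cliff. All private losses are therefore nonpositive there.

By Lemma 4(ii) and (14), each of the $LI$ queries satisfies
$$\rho^*-\rho^\pi\ge\frac{H\tau^{4L}}8\ge\frac{He^{-\Lambda/2}}8>\epsilon .$$
The instance has $L(Z^2+1)+2=O((AN)^3)$ states. ∎
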